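# Competing against the best nearest neighbor filter: a counterexample and two short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalalyan and Salmon stated a sharp oracle inequality for the symmetrized exponentially weighted aggregate of linear smoothers obeying a trace condition. We show that this statement is false, even for nearest neighbor filters with the uniform prior, so it cannot be proved at its published strength. We give short proofs of two corrected versions. The first keeps the estimator and all the constants, and adds a contraction condition that is necessary if the inequality is to hold for every prior and signal. The second keeps the inequality and drops every condition on the smoothers, at the price of a different estimator and a doubled temperature threshold. It covers all nearest neighbor filters.

**Keywords:** aggregation, linear smoothers, oracle inequalities, exponential weights

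## 1 Introduction

The accuracy of a linear smoother depends on tuning parameters, such as a number of neighbors or a metric, whose best values depend on the unknown signal. One therefore looks for a single estimator whose risk exceeds that of the best smoother in a family by a small additive term. For this purpose Dalalyan and Salmon [7] introduced the symmetrized exponentially weighted aggregate (SEWA). Their Theorem 1, restated for affine estimators in [8, Theorem 2], asserts an oracle inequality with leading constant one under a condition on traces.

That theorem is false as stated. Take one observation $Y\sim\mathcal N(0,1)$ and the single smoother $-Y$, which satisfies the trace condition. Then SEWA equals $-3Y$ and has risk $9$, while the asserted bound is $1$. The failure also occurs for the full family of nearest neighbor filters, where the excess risk can stay bounded away from zero as the sample size grows.

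We prove two substitutes. Theorem 1 determines exactly which families satisfying the trace condition obey the published bound for all priors and signals. Its proof is one integration by parts followed by three elementary bounds. Theorem 2 obtains the same inequality for arbitrary matrices with another estimator, when the temperature is at least eight times the norm of the noise covariance, rather than four times. Its proof uses one Gaussian integral and an elementary fact about Euclidean balls.

The use of Stein's lemma [17] for exponential weights goes back to George [9] and to Leung and Barron [12]. The link between the symmetrized smoother and the gradient of the risk estimate is due to [7]. Our proof of Theorem 1 shortens that argument: it needs no general auxiliary lemma, no second risk estimate and no change of prior. The proof without Stein's lemma in [6] concerns candidates that do not depend on the data.

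The closest precedent for Theorem 2 is Bellec's analysis [1] of $Q$-aggregation, a method developed in [15, 5, 4]; see [14] for a recent account. We use his pairwise comparison variable, with the trace penalty replaced by a log-determinant. Balancing two exponential moments by an additive constant is a familiar device in testing, see for instance [10]. The argument about balls is the classical one behind Kirszbraun's extension theorem [11, 16, 13].

**Outline.** Section 2 fixes the notation and recalls the published claim. Section 3 states the two theorems. Section 4 presents the nearest neighbor counterexample, and Section 5 concludes. The Appendix contains the proofs.

## 2 Notation and background

We observe $Y=f+\xi\in\mathbb R^n$, where $f$ is unknown and $\xi\sim\mathcal N(0,\Sigma)$. The matrix $\Sigma$ is known and may be singular. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_n^2=|\cdot|^2/n$, and $|||\cdot|||$ for the spectral norm.

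### 2.1 Oracle inequalities

Let $(\hat f_\lambda)_{\lambda\in\Lambda}$ be a family of estimators with risks $r_\lambda=\mathbb E\|\hat f_\lambda-f\|_n^2$. Let $\mathcal P_\Lambda$ be the set of probability measures on $\Lambda$, and let $\mathcal K$ be the Kullback–Leibler divergence. Given a prior $\pi\in\mathcal P_\Lambda$ and a temperature $\beta>0$, the goal is an estimator $\hat f$ such that, for every $f$,

$$
\mathbb E\|\hat f-f\|_n^2\le\inf_{p\in\mathcal P_\Lambda}\Big\{\int_\Lambda r_\lambda\,p(d\lambda)+\frac\beta n\,\mathcal K(p,\pi)\Big\}.\tag{1}
$$

We use the following standard consequence of Jensen's inequality, see for instance [2]. If $\mu,\nu$ are probability measures and $H$ is bounded $\nu$-almost everywhere, then

$$
\int H\,d\nu\le\beta\,\mathcal K(\nu,\mu)+\beta\log\int e^{H/\beta}\,d\mu,\tag{2}
$$

with equality when $\nu\propto e^{H/\beta}\mu$.

### 2.2 Nearest neighbor filtering

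Suppose the coordinates are attached to distinct points $x_1,\dots,x_n$ of a metric space. The $k$-nearest neighbor (kNN) filter estimates $f_i$ by the mean of the observations at the $k$ points closest to $x_i$, including $x_i$ itself. Ties are broken by any fixed rule. Its matrix $A_k$ satisfies

$$
\operatorname{Tr}A_k=\operatorname{Tr}(A_k^\top A_k)=n/k.\tag{3}
$$

### 2.3 General linear smoothing

From now on $\hat f_\lambda=A_\lambda Y$, where the deterministic $n\times n$ matrix $A_\lambda$ depends measurably on $\lambda$. Expanding the squares shows that

$$
\hat r_\lambda=\|Y-\hat f_\lambda\|_n^2+\tfrac2n\operatorname{Tr}(\Sigma A_\lambda)-\tfrac1n\operatorname{Tr}\Sigma
$$

has expectation $r_\lambda$. Put $B_\lambda=(I-A_\lambda)^\top(I-A_\lambda)$. The symmetrized smoothers of [7] are

$$
\tilde f_\lambda=(A_\lambda+A_\lambda^\top-A_\lambda^\top A_\lambda)Y=Y-B_\lambda Y,
$$

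and their aggregate is

$$
\hat f_{\rm SEWA}=\int_\Lambda\tilde f_\lambda\,\hat\pi(d\lambda),\qquad\hat\pi(d\lambda)\propto e^{-n\hat r_\lambda/\beta}\,\pi(d\lambda).
$$

Two conditions will be needed.

**[C(λ)]** $\operatorname{Tr}(\Sigma A_\lambda)\le\operatorname{Tr}(\Sigma A_\lambda^\top A_\lambda)$.

**[D(λ)]** $|||I-A_\lambda|||\le1$.

Theorem 1 of [7] claims that $\hat f_{\rm SEWA}$ satisfies (1) whenever $\beta\ge4|||\Sigma|||$ and C(λ) holds $\pi$-almost everywhere. It does not assume D(λ).

Both conditions hold for $A_\lambda=(I+U)/2$ with $U$ orthogonal, and in particular for orthogonal projections. By (3), kNN filters satisfy C(λ) when $\Sigma=\sigma^2I$. They need not satisfy D(λ).

## 3 Main results

The first result corrects the published statement without changing the estimator.

**Theorem 1.**

1. *If C(λ) and D(λ) hold $\pi$-almost everywhere and $\beta\ge4|||\Sigma|||$, then $\hat f_{\rm SEWA}$ satisfies (1).*
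2. *If D(λ) fails at some $\lambda_0$, then for $\pi=\delta_{\lambda_0}$ there is a signal $f$ at which $\hat f_{\rm SEWA}$ violates (1) for every $\beta>0$.*

Thus, for a family satisfying C(λ), the published conclusion holds for all priors and signals if and only if the family also satisfies D(λ).

*Remark 1.* The gap in [7] lies in the application of the second part of its Lemma 2. That lemma requires the risk estimate in the weights to dominate Stein's estimate for $\tilde f_\lambda$. With the choice made in equation (14) there, the requirement reads $|Y-\tilde f_\lambda|\le|Y-\hat f_\lambda|$. It holds for all $Y$ exactly when $B_\lambda^2\preceq B_\lambda$, which is D(λ).

*Remark 2.* The extension in [7, Remark 2] is repaired in the same way. Under D(λ) alone and for $\beta\ge4|||\Sigma|||$, SEWA satisfies (1) with the additional term

$$
\frac\beta n\log\int_\Lambda e^{\frac2\beta\operatorname{Tr}[\Sigma(A_\lambda-A_\lambda^\top A_\lambda)]}\,\pi(d\lambda).
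$$

To cover all the families considered in [7], the estimator must change. For an $n\times n$ matrix $N$, let

$$
q(N)=\det\frac{I+(I-N)^\top(I-N)}2 .
$$

For $\lambda,\omega\in\Lambda$ and a candidate signal $g\in\mathbb R^n$, define

$$
N_{\lambda\omega}=\frac4\beta\,\Sigma^{1/2}(A_\omega-A_\lambda)\Sigma^{1/2},\qquad
c_{\lambda\omega}=\frac\beta4\log\frac{q(-N_{\lambda\omega})}{q(N_{\lambda\omega})},
$$

$$
h_g(\lambda,\omega)=2(Y-g)^\top(\hat f_\omega-\hat f_\lambda)-\tfrac12|\hat f_\omega-\hat f_\lambda|^2-c_{\lambda\omega}.
$$

Note that $c_{\omega\lambda}=-c_{\lambda\omega}$. To first order in $A_\omega-A_\lambda$, the number $c_{\lambda\omega}$ is the usual difference of penalties $2\operatorname{Tr}[\Sigma(A_\omega-A_\lambda)]$.

Let $\mathcal P_0$ be the set of $p\in\mathcal P_\Lambda$ such that $\mathcal K(p,\pi)<\infty$ and $\lambda\mapsto A_\lambda$ is $p$-essentially bounded. For $g\in\mathbb R^n$ and $p\in\mathcal P_0$, set

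$$
\rho_{g,p}=\int|\hat f_\lambda-g|^2\,p(d\lambda)+\beta\,\mathcal K(p,\pi)+\beta\log\iint e^{h_g(\lambda,\omega)/\beta}\,p(d\lambda)\,\pi(d\omega).\tag{4}
$$

This quantity does not involve the unknown $f$. It is the loss we are prepared to incur if the signal is $g$.

**Theorem 2.** *Let $(A_\lambda)$ be any family of matrices, $\pi$ any prior, and $\beta\ge8|||\Sigma|||$. For every value of $Y$, the balls*

$$
\{x\in\mathbb R^n:\ |x-g|^2\le\rho_{g,p}\},\qquad g\in\mathbb R^n,\ p\in\mathcal P_0,
$$

*have a common point. Their common point of least norm, denoted by $\hat f_\cap$, is a measurable function of $Y$ and satisfies (1).*

This recovers the guarantee for nearest neighbors that motivated [7], now for any noise covariance.

**Proposition 1.** *Consider the kNN filters $\hat f_{k,d_\ell}$ for $k\le n$ and metrics $d_1,\dots,d_L$. With the uniform prior and $\beta=8|||\Sigma|||>0$,*

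$$
\mathbb E\|\hat f_\cap-f\|_n^2\le\min_{k,\ell}\mathbb E\|\hat f_{k,d_\ell}-f\|_n^2+\frac{8|||\Sigma|||\log(nL)}n .
$$

*Proof.* Take for $p$ in (1) the point mass at the best pair $(k,\ell)$. ∎

For $M$ smoothers and $\Sigma=\sigma^2I$, Bellec [1, Theorem 2.1] obtains the remainder $60\phi^2\sigma^2\log(M)/n$, where $\phi=\max(1,\frac12\max_{j,k}|||A_j-A_k|||)$. He notes that $\phi=1$ for admissible smoothers, by a theorem of Cohen [3]. His benchmark is the expected minimum of the losses, which is more demanding than ours. Theorem 2 has the constant $8$ for all matrices and allows any covariance and any prior. The same constant appears in [8, Theorem 1(i)] for ordinary exponential weights, under hypotheses that include symmetry and commutativity.

*Remark 3.* The proof of Theorem 2 applies to any measurable choice of a common point. If $\Lambda$ is finite and $\pi$ has full support, convex optimization yields one of the form $\hat f_\theta=\sum_\omega\theta_\omega\hat f_\omega$. For $\theta,p\in\mathcal P_\Lambda$, let

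$$
\begin{aligned}
G(\theta,p)={}&|Y-\hat f_\theta|^2+\beta\mathcal K(\theta,\pi)-\sum_\lambda p_\lambda|Y-\hat f_\lambda|^2-\beta\mathcal K(p,\pi)\\
&+\sum_{\lambda,\omega}p_\lambda\theta_\omega\big(\tfrac12|\hat f_\omega-\hat f_\lambda|^2+c_{\lambda\omega}\big).
\end{aligned}
$$

This function is continuous, convex in $\theta$ and concave in $p$, and $G(p,p)=0$. By the minimax theorem, a minimizer $\theta$ of $\max_pG(\theta,p)$ has $G(\theta,p)\le0$ for all $p$. Inequality (2) gives $|\hat f_\theta-g|^2-\rho_{g,p}\le G(\theta,p)$, so $\hat f_\theta$ lies in every ball.

## 4 A numerical example

The following example is computed exactly. Let $n=3T+2$ and $\Sigma=I$. The design lies on the real line and consists of the pair $\{0,1\}$ and the triples $\{10t,10t+1,10t+3\}$, $t=1,\dots,T$. The signal equals $n$ at both points of the pair and $(0,1,0)$ on each triple.

The 2NN filter is block diagonal. On the pair, both it and its symmetrization take the mean of the two observations. On each triple their matrices are, respectively,

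$$
\frac12\begin{pmatrix}1&1&0\\1&1&0\\0&1&1\end{pmatrix}
\qquad\text{and}\qquad
\frac14\begin{pmatrix}2&2&0\\2&1&1\\0&1&3\end{pmatrix}.
$$

| Estimator | Squared bias | Variance | Total |
|---|---|---|---|
| 2NN filter $\hat f_2$ | $3/4$ | $3/2$ | $18/8$ |
| Symmetrized filter $\tilde f_2$ | $7/8$ | $3/2$ | $19/8$ |

**Table 1.** Contribution of one triple to the unnormalized risk.

Symmetrization thus costs $1/8$ per triple. The large value on the pair rules out every $k\ge3$, and the weights concentrate on $k=2$.

**Proposition 2.** *In this example, aggregate the kNN filters $k=1,\dots,n$ with the uniform prior and any fixed $\beta>0$. All these filters satisfy C(λ). As $T\to\infty$, the right-hand side of (1) is at most $18/24+o(1)$, whereas*

$$
\liminf_{T\to\infty}\mathbb E\|\hat f_{\rm SEWA}-f\|_n^2\ge\frac{19}{24}.
$$

Hence the published claim cannot be saved by a larger constant in the temperature, or by any remainder that tends to zero.

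## 5 Conclusion and outlook

The oracle inequality of [7] holds for SEWA under an additional contraction condition, and it then has a proof of a few lines. Nearest neighbor filters can violate both the condition and the inequality. Another estimator satisfies the inequality for all linear smoothers once $\beta\ge8|||\Sigma|||$.

We have not determined whether some estimator satisfies (1) for all families when $4|||\Sigma|||\le\beta<8|||\Sigma|||$.

## A Proof of Theorem 1

### Stein's lemma

We use Gaussian integration by parts [17] in the following form. If $u:\mathbb R^n\to\mathbb R^n$ is $C^1$, and $u$ and its Jacobian $\nabla u$ grow at most polynomially, then

$$
\mathbb E[\xi^\top u(Y)]=\mathbb E\operatorname{Tr}[\Sigma\,\nabla u(Y)].
$$

The case of a general $\Sigma$ follows from the standard one by writing $\xi=\Sigma^{1/2}\eta$ with $\eta\sim\mathcal N(0,I)$.

### Proof of Theorem 1 and Remark 2

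*Part 1.* Write $\langle\cdot\rangle$ for the average over $\lambda\sim\hat\pi$. Let $u$ and $V$ be the mean and the covariance matrix of $B_\lambda Y$ under $\hat\pi$, so that $\hat f_{\rm SEWA}-f=\xi-u$. The gradient of $n\hat r_\lambda$ in $Y$ is $2B_\lambda Y$, and therefore

$$
\nabla u=\langle B_\lambda\rangle-\tfrac2\beta V.
$$

The matrices are bounded by D(λ), which justifies the differentiation and gives polynomial growth. By Stein's lemma, for every $p\in\mathcal P_\Lambda$ with $\mathcal K(p,\pi)<\infty$,

$$
\begin{aligned}
\mathbb E|\xi-u|^2
&=\mathbb E\Big[|u|^2+\tfrac4\beta\operatorname{Tr}(\Sigma V)-2\langle\operatorname{Tr}(\Sigma B_\lambda)\rangle+\operatorname{Tr}\Sigma\Big]\\
&\le\mathbb E\big\langle|B_\lambda Y|^2-2\operatorname{Tr}(\Sigma B_\lambda)+\operatorname{Tr}\Sigma\big\rangle\\
&\le\mathbb E\langle n\hat r_\lambda\rangle\\
&\le n\int r_\lambda\,p(d\lambda)+\beta\mathcal K(p,\pi).
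\end{aligned}
$$

The first inequality holds because $\frac4\beta\operatorname{Tr}(\Sigma V)\le\operatorname{Tr}V=\langle|B_\lambda Y|^2\rangle-|u|^2$. For the second, D(λ) gives $|B_\lambda Y|\le|Y-\hat f_\lambda|$, and C(λ) gives $\operatorname{Tr}(\Sigma B_\lambda)\ge\operatorname{Tr}\Sigma-\operatorname{Tr}(\Sigma A_\lambda)$. For the third, (2) and its equality case give

$$
\langle n\hat r_\lambda\rangle+\beta\mathcal K(\hat\pi,\pi)\le\int n\hat r_\lambda\,p(d\lambda)+\beta\mathcal K(p,\pi),\tag{5}
$$

and we drop $\mathcal K(\hat\pi,\pi)\ge0$ and take expectations. This proves (1).

*Part 2.* The matrix $B_{\lambda_0}$ has a unit eigenvector $e$ with eigenvalue $b>1$. Take $f=se$. Since $\hat f_{\rm SEWA}=Y-B_{\lambda_0}Y$, its risk is at least its squared bias $s^2b^2/n$. The right-hand side of (1) equals

$$
r_{\lambda_0}=\big(s^2b+\operatorname{Tr}(A_{\lambda_0}\Sigma A_{\lambda_0}^\top)\big)/n,
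$$

which is smaller for large $s$.

*Remark 2.* Without C(λ), the second inequality in Part 1 acquires the term $\mathbb E\langle2\tau_\lambda\rangle$, where $\tau_\lambda=\operatorname{Tr}[\Sigma(A_\lambda-A_\lambda^\top A_\lambda)]$. By (2),

$$
\langle2\tau_\lambda\rangle\le\beta\mathcal K(\hat\pi,\pi)+\beta\log\int e^{2\tau_\lambda/\beta}\,\pi(d\lambda).
$$

Adding this to (5) gives the claim. ∎

## B Proof of Theorem 2

### Two auxiliary results

**Lemma 1.** *If $\beta\ge8|||\Sigma|||$, then $\mathbb E\,e^{h_f(\lambda,\omega)/\beta}\le1$ for all $\lambda,\omega$.*

*Proof.* Write $h,c,N$ for $h_f(\lambda,\omega),c_{\lambda\omega},N_{\lambda\omega}$, and $\xi=\Sigma^{1/2}\eta$ with $\eta\sim\mathcal N(0,I)$. Put $v=\hat f_\omega-\hat f_\lambda$ and $w=\frac4\beta\Sigma^{1/2}v$. Then $w-N\eta$ is deterministic, and $|w|^2\le2|v|^2/\beta$. Hence

$$
\frac{h+c}\beta-\frac{|\eta|^2}2\le\frac{\eta^\top w}2-\frac{|w|^2}4-\frac{|\eta|^2}2=-\frac{|\eta|^2+|\eta-w|^2}4 .
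$$

The last expression is a nonpositive quadratic polynomial in $\eta$ with Hessian $-\frac12[I+(I-N)^\top(I-N)]$. Completing the square and integrating gives $\mathbb E\,e^{(h+c)/\beta}\le q(N)^{-1/2}$, that is,

$$
\mathbb E\,e^{h/\beta}\le\big(q(N)\,q(-N)\big)^{-1/4}.
$$

It remains to show that $q(N)q(-N)\ge1$. The $2n\times n$ matrices

$$
U=\begin{pmatrix}I\\ I-N\end{pmatrix},\qquad W=\begin{pmatrix}(I+N)^\top\\ I\end{pmatrix}
$$

satisfy $W^\top U=2I$. By the Cauchy–Binet formula and the Cauchy–Schwarz inequality,

$$
4^n=\det(W^\top U)^2\le\det(U^\top U)\det(W^\top W)=4^n\,q(N)\,q(-N).
$$

The last equality uses $\det(I+XX^\top)=\det(I+X^\top X)$. ∎

**Lemma 2.** *Let $g_i,z_i\in\mathbb R^n$ and $\rho_i\in\mathbb R$ be indexed by any nonempty set. Suppose that*

$$
\rho_i+\rho_j\ge|g_i-g_j|^2+2z_i^\top z_j\qquad\text{for all }i,j.
$$

*Then some $x\in\mathbb R^n$ satisfies $|x-g_i|^2\le\rho_i$ for all $i$.*

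*Proof.* Balls are compact, so we may assume that the family is finite. Let $x$ minimize $\max_i(|x-g_i|^2-\rho_i)$, and call the minimum $s$. The point $x$ lies in the convex hull of those $g_i$ that attain the maximum, since otherwise a small step towards its projection on that hull would lower the maximum. Write $x=\sum_i\alpha_ig_i$ as a convex combination of these points. Then

$$
s=\sum_i\alpha_i\big(|x-g_i|^2-\rho_i\big)=\frac12\sum_{i,j}\alpha_i\alpha_j\big(|g_i-g_j|^2-\rho_i-\rho_j\big)\le-\Big|\sum_i\alpha_iz_i\Big|^2\le0.\qquad∎
$$

### Proof of the theorem

*The radii are finite and continuous.* For all $x$ and $N$ we have $|x|^2+|x+Nx|^2\le9(|x|^2+|x-Nx|^2)$. Thus $q(-N)\le9^nq(N)$, and so $|c_{\lambda\omega}|\le\beta n$. It follows that $h_g\le2|Y-g|^2+\beta n$. By dominated convergence, each $\rho_{g,p}$ is a finite continuous function of $Y$.

*The balls intersect.* Since $c$ is antisymmetric,

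$$
\begin{aligned}
h_g(\lambda,\omega)+h_{g'}(\omega,\lambda)&=2(g'-g)^\top(\hat f_\omega-\hat f_\lambda)-|\hat f_\omega-\hat f_\lambda|^2\\
&=|g-g'|^2-\big|(\hat f_\lambda-g)-(\hat f_\omega-g')\big|^2.
\end{aligned}\tag{6}
$$

For $p,p'\in\mathcal P_0$, inequality (2) with $\nu=p\otimes p'$ and $\mu=p\otimes\pi$ gives

$$
\rho_{g,p}\ge\iint\big(|\hat f_\lambda-g|^2+h_g(\lambda,\omega)\big)\,p(d\lambda)\,p'(d\omega)+\beta\mathcal K(p,\pi)-\beta\mathcal K(p',\pi).
$$

Add the same inequality with $(g,p)$ and $(g',p')$ exchanged. The divergences cancel, and (6) leaves

$$
\rho_{g,p}+\rho_{g',p'}\ge|g-g'|^2+2z_{g,p}^\top z_{g',p'},\qquad z_{g,p}=\int(\hat f_\lambda-g)\,p(d\lambda).
$$

By Lemma 2, the intersection $S(Y)$ of the balls is nonempty. It is compact and convex, so it has a unique point $\hat f_\cap$ of least norm.

*Measurability.* The set $\{(y,x):x\in S(y)\}$ is closed because the radii are continuous. Hence, for closed $F\subset\mathbb R^n$, the function $d_F(y)=\inf\{|x|:x\in S(y)\cap F\}$ is lower semicontinuous. The set $\{\hat f_\cap\in F\}=\{d_F=d_{\mathbb R^n}\}$ is therefore Borel.

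*The risk bound.* Let $p\in\mathcal P_0$. By construction, $|\hat f_\cap-f|^2\le\rho_{f,p}$. By Jensen's inequality and Lemma 1, the last term of (4) has nonpositive expectation when $g=f$. Therefore

$$
\mathbb E|\hat f_\cap-f|^2\le n\int r_\lambda\,p(d\lambda)+\beta\mathcal K(p,\pi).
$$

For any other $p$ with $\mathcal K(p,\pi)<\infty$, apply this to $p$ conditioned on $\{|||A_\lambda|||\le t\}$, which belongs to $\mathcal P_0$ for large $t$. As $t\to\infty$, the two terms on the right converge to those for $p$, by monotone and dominated convergence respectively. This proves (1). ∎

## C Proof of Proposition 2

Condition C(λ) follows from (3). By Table 1, $nr_2=18T/8+1$. Taking $p=\delta_2$ bounds the right-hand side of (1) by $r_2+\beta\log(n)/n=18/24+o(1)$.

In each of $n\hat r_2$ and $|\tilde f_2-f|^2$, the triples contribute independent and identically distributed terms. The pair contributes a term whose law does not depend on $n$. By the law of large numbers,

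$$
\hat r_2\to\frac34,\qquad\|\tilde f_2-f\|_n^2\to\frac{19}{24}\qquad\text{in probability.}
$$

Since $A_1=I$, we have $\hat r_1=1$. For $k\ge3$, at least a third of the $k$ neighbors of $x_1=0$ carry a signal value at most $1$. Thus

$$
Y_1-(A_kY)_1\ge\frac{n-1}3-2\max_i|\xi_i|.
$$

As $\hat r_k\ge\frac1n\big(Y_1-(A_kY)_1\big)^2-1$, it follows that $\min_{k\ge3}\hat r_k\to\infty$ in probability.

With probability tending to one, we therefore have $\hat r_k\ge\hat r_2+1/5$ for all $k\ne2$, and also $|Y|\le2n$. On this event $\hat\pi(k\ne2)\le ne^{-n/(5\beta)}$. By (3), $|||B_k|||\le\operatorname{Tr}B_k\le n$, so

$$
|\hat f_{\rm SEWA}-\tilde f_2|\le4n^3e^{-n/(5\beta)}\to0.
$$

Hence $\|\hat f_{\rm SEWA}-f\|_n^2\to19/24$ in probability, and Fatou's lemma gives the claim. ∎
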